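# Lower Bounds for the Dimension of Integral Representations of Non-Central Multivariate Gamma Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royen represented the distribution function of a non-central $p$-variate gamma distribution by a $(p-1)$-variate integral, and that of a convolution of $n$ such distributions by a $p$-variate integral. The integrands are weighted products of $p$ special functions, one for each argument. Both dimensions are shown to be optimal for exact formulas of this product type and almost all parameters. If the factors are D-finite and the non-centrality ranks are positive with sum at least two, the least dimension is exactly $p-1$. If the factors solve differential equations of order below $2n$, as Royen's do for $n\ge2$, the dimension is at least $p$. For $n\ge p-1$ the bound $p-1$ extends to series and Mellin integrals whose factors solve an algebraic family of differential equations. For a central distribution with $p\ge3$ and almost every shape and covariance matrix, the least dimension with D-finite factors is $p-2$ or $p-3$.

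## 1. Introduction

Throughout, $p\ge2$, $T=\operatorname{diag}(t_1,\dots,t_p)$, $e_j$ is the $j$-th unit vector, $|A|$ is a determinant and $\operatorname{etr}=\exp\operatorname{trace}$. The gamma density and distribution function (cdf) with shape $\alpha$ are $g_\alpha$ and $G_\alpha$. An analytic function is *D-finite* if its partial derivatives of all orders span a finite-dimensional space over the field of rational functions. This class contains the incomplete gamma, Bessel, error and Marcum functions. It is closed under sums, products, algebraic substitutions and integration over a circle (Lipshitz (1988), (1989), Zeilberger (1990)).

Let $F$ be the cdf of the convolution of $n\ge1$ distributions $\Gamma_p(\alpha_k,\Sigma_k,\Delta_k)$ with $\alpha_k>0$ and $\Sigma_k>0$. As in Royen (2007a), signed measures are admitted. Write $A_k=\Sigma_k^{-1}$ and $\Delta_k=\Sigma_kC_kC_k'$, where $C_k$ is a real $p\times r_k$ matrix and $r_k$ is the non-centrality rank. The Laplace transform of $F$ is
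$$\widehat F(t)=\frac{c_0}{t_1\cdots t_p}\prod_{k=1}^n|A_k+T|^{-\alpha_k}\operatorname{etr}\big(C_k'(A_k+T)^{-1}C_k\big),\tag{1}$$
with $c_0=\prod_k|A_k|^{\alpha_k}\operatorname{etr}(-\Delta_k)$.

Put $\alpha=\sum\alpha_k$, $B_k=A_k-I$, $G_\alpha(x,y)=\sum_{i\ge0}G_{\alpha+i}(x)y^i$ and $Y=\operatorname{diag}(y_j)$, where $y_j=re^{i\varphi_j}$ and $r>\max\|B_k\|$. Theorem 2 of Royen (2007a) gives
$$F(x)=\frac{c_0}{(2\pi)^p}\int_{(-\pi,\pi]^p}K(y)\prod_{j=1}^pG_\alpha(x_j,y_j)\,d\varphi_j,\tag{2}$$
$$K(y)=\prod_k|I+B_kY^{-1}|^{-\alpha_k}\operatorname{etr}\big(C_k'(Y+B_k)^{-1}C_k\big).$$
For $n=1$, theorem 3 of that paper removes one integration; see also Royen (2016). Integrals of smaller dimension are known for special covariance structures (Royen (1995), (2007b)). Surveys are given by Dickhaus and Royen (2015) and Ahmed et al. (2027). I know of no earlier lower bound for the dimension.

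The integrals just mentioned have the form
$$F(x)=\int\prod_{j=1}^p\phi_j(x_j,u)\,d\mu(u).\tag{3}$$
A lower bound needs some regularity in $u$, since a measurable substitution makes any integral univariate. Two classes of formulas are considered. Say that $F$ is *spanned* by a set of functions on an open box $J=J_1\times\dots\times J_p\subset(0,\infty)^p$ if it lies in the closure of their linear span in the space of distributions on $J$. This covers all series and integrals, with arbitrary complex weights, that converge absolutely and locally uniformly.

**Definition.** (i) $F$ has an *integral representation of dimension $d$* if it is spanned by finitely many families $\{\prod_j\phi_j(x_j,u):u\in U\}$. Here $U$ is a domain in $\mathbb R^d$ or $\mathbb C^d$, and each $\phi_j$ is analytic and D-finite on $J_j\times U$.

(ii) Let $\mathbb P$ be the projective space of non-zero operators $\sum_{a\le N_0,\,b\le N}z_{ab}\,x^a(d/dx)^b$, for some $N_0$ and $N$. Let $W\subset\mathbb P^p$ be a closed algebraic set of dimension at most $d$. $F$ has a *separated representation of dimension $d$ and order $N$* over $W$ if it is spanned by smooth products $\prod_j\phi_j(x_j)$ with $L_j\phi_j=0$ for some $(L_1,\dots,L_p)\in W$.

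The least possible dimensions are denoted by $d_I$ and $d_S$, respectively.

Class (i) is contained in class (ii), so $d_S\le d_I$. Indeed, let $L_j(u)$ be the minimal operator in $x_j$ annihilating $\phi_j$, with denominators cleared. Take for $W$ the Zariski closure of the tuples $(L_j(u))_j$ from all the families. The products at the exceptional $u$, where some $L_j(u)$ vanishes, are limits of the others.

Class (ii) also contains $d$-fold series in gamma or Laguerre functions and $d$-fold Mellin integrals, because the equations of their factors depend polynomially on the indices. The factors used by Royen (2007a) solve equations of order at most 3.

Theorem 2 in section 4 shows, for almost all parameters with all $r_k\ge1$, that $d_I=p-1$ whenever $\sum r_k\ge2$, and that order below $2n$ forces dimension $p$. It also covers the diagonal of a generalized quadratic form $XAX'$. Theorem 3 in section 5 treats a single distribution of rank one or zero. The results concern exact formulas, not numerical cost.

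The idea is as follows. A representation implies differential equations for $\widehat F$. In a limit of the parameters these become algebraic equations, which force the graph of $\nabla\log\widehat F$ to be covered by a $d$-dimensional family of products of plane curves. Suitable limits make such a covering impossible. The commutative limit is the familiar device behind characteristic varieties. Lemma 2 adapts the classical fact that exponents stay constant under isomonodromic deformation; for parametrized equations see Cassidy and Singer (2007).

## 2. The method

Let $\mathcal D$ be the algebra of differential operators with polynomial coefficients, and write $t_j$ for $\partial/\partial x_j$. Put
$$\mathfrak I(W)=\bigcap_{(L_1,\dots,L_p)\in W}(\mathcal DL_1+\dots+\mathcal DL_p),$$
where $L_j$ acts on $x_j$. With $R_k=(A_k+T)^{-1}$ define
$$\psi_j=-\frac{\partial\log\widehat F}{\partial t_j}=\frac1{t_j}+\sum_k\big(\alpha_kR_k+R_kC_kC_k'R_k\big)_{jj}.\tag{4}$$
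Let $\mathcal D$ act on rational functions $g(t)$, with $t_j$ acting by multiplication and $x_j\cdot g=\psi_jg-\partial g/\partial t_j$.

**Lemma 1.** *If $F$ has a separated representation over $W$, then*
$$\text{for each }Q\in\mathfrak I(W)\text{ there is an }\ell\text{ with }(x_1\cdots x_p)^\ell Q\cdot1=0.\tag{5}$$

*Proof.* $Q$ annihilates all the products, so $QF=0$ on $J$. By (2), $F$ is analytic on $(0,\infty)^p$, so $QF=0$ there. Extend $F$ by zero. Then $QF$ is a distribution of finite order supported in $\{x_1\cdots x_p=0\}$, and is therefore annihilated by a power of $x_1\cdots x_p$. The Laplace transform turns $x_j$ into $-\partial/\partial t_j$, and (5) follows. ∎

Condition (5) is purely algebraic, so it can be moved to another field. Let $\mathbb K$ be the algebraically closed field of Puiseux series in $\varepsilon$ over $\mathbb C$. An element $g\in\mathbb K(s_1,\dots,s_p)$ is a Puiseux series with coefficients in $\mathbb C(s)$. We write $g\to\bar g$ if it has no negative powers of $\varepsilon$ and its constant term is $\bar g$.

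**Change of the parameters.** Suppose that the free parameters $\theta$ in (1) are algebraically independent over a countable field $k_*\subset\mathbb C$ containing the remaining parameters. Let $\theta^*$ be any list of the same length in $\mathbb K$.

Add to each entry of $\theta^*$ a term $\gamma\varepsilon^\nu$ with $\nu$ large, choosing the numbers $\gamma\in\mathbb C$ successively outside countable sets. The entries then become algebraically independent over $k_*$. By Steinitz's theorem there is an isomorphism $\mathbb C\to\mathbb K$ over $k_*$ which maps $\theta$ to the perturbed list. It preserves (5), the dimension of $W$, the order, and all identities between rational functions.

For large $\nu$ the perturbation changes none of finitely many limits $g\to\bar g$, provided each $g$ is rational in the parameters and defined at $\theta^*$. Hence *we may compute with (5) as if the parameters were $\theta^*$*. No reality or positivity is required of $\theta^*$.

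**Reduction of $W$.** Let $h_1,\dots,h_p$ be positive powers of $\varepsilon$, and put $\xi_j=h_jx_j$, so that $t_j\xi_j-\xi_jt_j=h_j$. On the $j$-th copy of $\mathbb P$ use the coefficients of $\xi_j^at_j^b$ as coordinates. After multiplication by a scalar, each $L_j$ has a non-zero limit $\bar L_j\in\mathbb C[\xi_j,t_j]$.

Let $\overline W$ be the common zero set of the limits of the multihomogeneous forms vanishing on $W$. It is the special fibre of the flat closure of $W$, so $\dim\overline W\le\dim W$. We shall use the following case of proposition 4.14 in Gubler (2013): *every point of $\overline W$ is the limit of a point in any prescribed dense open subset of $W$.*

**Theorem 1.** *Suppose that (5) holds over $\mathbb K$ with $\dim W\le d$. Let $s_1,\dots,s_p$ be coordinates with $\mathbb K(s)=\mathbb K(t)$ such that, for all $i$ and $j$,*
$$t_j\to\tau_j(s),\qquad h_j\psi_j\to\rho_j(s)\not\equiv0,\qquad h_j\,\partial s_i/\partial t_j\to0.\tag{6}$$
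*Then every point of a dense Zariski open subset of $\mathbb C^p$ lies on an irreducible variety $S$ with $\dim S\ge p-d$ on which*
$$\bar L_j(\rho_j,\tau_j)=0,\qquad j=1,\dots,p,\tag{7}$$
*for some fixed $(\bar L_1,\dots,\bar L_p)\in\overline W$.*

*Proof.* Let $Z$ be the set of $(\xi,t)\in\mathbb C^{2p}$ at which all $\bar L_j(\xi_j,t_j)$ vanish for some point of $\overline W$. It is closed because $\overline W$ is projective. Let $g$ be a polynomial vanishing on $Z$. We first construct an operator in $\mathfrak I(W)$ whose limit is a power of $g$.

Treat the $p$ groups of coefficients $z=(z_{jab})$ as central variables, and put $\Lambda_j=\sum z_{jab}\xi_j^at_j^b$. Choose finitely many forms $\Theta_i(z)$ vanishing on $W$ whose limits define $\overline W$. Choose a root $\eta$ of $\varepsilon$ such that the $h_j$ and the coefficients of the $\Theta_i$ lie in $\mathbb C[[\eta]]$. The ring $\mathcal A=\mathbb C[[\eta]]\langle\xi,t\rangle$ is Noetherian, and $\mathcal A/\eta\mathcal A=\mathbb C[\xi,t]$.

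If $\mu$ is a monomial in $z$ of multidegree $(1,\dots,1)$, then $g\mu$ vanishes at all common zeros of the $\bar\Theta_i$ and $\bar\Lambda_j$. By the Nullstellensatz there is an $\ell$ such that $g^\ell\mu$ lies in their ideal for every monomial $\mu$ of multidegree $(\ell,\dots,\ell)$. Let $\mathcal M$ be the part of this multidegree in
$$\mathcal A[z]\Big/\Big(\sum_i\mathcal A[z]\Theta_i+\sum_j\mathcal A[z]\Lambda_j\Big).$$
It is a finitely generated left $\mathcal A$-module. If $Q_0\in\mathcal A$ has limit $g^\ell$, then $Q_0\mathcal M\subset\eta\mathcal M$.

Take one copy of $\mathcal M$ for each monomial $\mu$ of multidegree $(\ell,\dots,\ell)$, and let $\mu^*$ be the vector of all these monomials in the direct sum. The submodules $\{y:\eta^\nu y\in\mathcal A\mu^*\}$ increase with $\nu$, so they are constant from some $\nu$ onwards. Since $Q_0^{\nu+1}\mu^*=\eta^{\nu+1}y$ for some $y$, we obtain $\eta^\nu y=Q_1\mu^*$ with $Q_1\in\mathcal A$. Thus
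$$Q=Q_0^{\nu+1}-\eta Q_1$$
annihilates every $\mu$ in $\mathcal M$. Substitute a point of $W$ for $z$. The $\Theta_i$ vanish and some $\mu$ does not, so $Q\in\sum\mathcal DL_j$. Therefore $Q\in\mathfrak I(W)$.

By (6), on functions that have a limit, $t_j$ and $\xi_j$ act in the limit as multiplication by $\tau_j$ and $\rho_j$. So (5) says that a power of $\rho_1\cdots\rho_p$ times a power of $g(\rho,\tau)$ is zero. Hence $g(\rho,\tau)=0$. As $g$ was arbitrary, $(\rho(s),\tau(s))\in Z$ on the open set where $\rho$ and $\tau$ are regular.

The variety of pairs $(s,\bar L)$ satisfying (7) therefore has a component which dominates $\mathbb C^p$. This component has dimension at least $p$. The components of its fibres over $\overline W$ have dimension at least $p-d$, and they are the required varieties $S$. ∎

We call these varieties *leaves*. Since $\bar L_j\ne0$,
$$\text{on a leaf where }\tau_j\text{ is not constant, }\rho_j\text{ is algebraic over }\mathbb C(\tau_j).\tag{8}$$
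If $s=t$, the first and last conditions in (6) hold automatically.

## 3. A restriction for D-finite factors

Let $\phi(x,u)\not\equiv0$ be a factor in an integral representation, and let its minimal operator $L(u)$ have order $N$. Complete $\phi,\partial_x\phi,\dots,\partial_x^{N-1}\phi$ to a basis $\mathbf y$ of the span of all derivatives of $\phi$. Then $\partial_x\mathbf y=P\mathbf y$ and $\partial_{u_i}\mathbf y=P_i\mathbf y$, with matrices rational in $(x,u)$ satisfying
$$\partial_{u_i}P-\partial_xP_i=P_iP-PP_i.\tag{9}$$
The first $N$ rows of $P$ are those of the companion matrix of $L(u)$, filled up with zeros. All this is carried over to $\mathbb K$ by the change of the parameters.

**Lemma 2.** *If $W$ comes from an integral representation, there is a countable field $k_0\subset\mathbb C$ such that no component $\bar L_j$ of a point of $\overline W$ is divisible by $\xi_jt_j-c$ with $c\notin k_0$.*

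*Proof.* Let $k_0$ be the algebraic closure of the field generated by the Puiseux coefficients of the finitely many elements of $\mathbb K$ occurring in the matrices $P,P_i$ of all factors. Drop the index $j$, and suppose that $\xi t-c$ divides $\bar L$ with $c\notin k_0$. Choose a derivation $\delta$ of $\mathbb C$ over $k_0$ with $\delta c=1$.

By Gubler's proposition, $\bar L$ is the limit of a scalar multiple $L$ of some $L(u)$, $u\in\mathbb K^d$. We may choose $u$ so that neither the leading coefficient of $L(u)$ nor a denominator in (9) vanishes identically in $x$. All data then lie in $\mathbb F=\mathbb C(\xi)((\eta))$ for a suitable root $\eta$ of $\varepsilon$.

Extend $\delta$ coefficientwise to $\mathbb F$, with $\delta\xi=\delta\eta=0$. It commutes with $\partial_x=h\partial_\xi$. With $P^*=\sum_i(\delta u_i)P_i$, the chain rule and (9) give
$$\delta P-\partial_xP^*=P^*P-PP^*.\tag{10}$$
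Thus the operators $t\cdot g=\partial_xg+gP$ and $\nabla g=\delta g+gP^*$ commute on the space $\mathcal N$ of row vectors over $\mathbb F$.

For any finite-dimensional $\mathbb F\langle t\rangle$-module on which $t$ has matrix $P$, let $\kappa$ be the class of $\delta(\operatorname{trace}P)$ in $\mathbb F/\partial_x\mathbb F$. A change of basis adds a term $\partial_xf/f$ to the trace, and $\delta(\partial_xf/f)=\partial_x(\delta f/f)$. So $\kappa$ is well defined, and it is additive in exact sequences. Taking traces in (10) shows that $\kappa=0$ for every module carrying a commuting operator $\nabla$.

We claim that $\kappa=0$ for every $\mathbb F\langle t\rangle$-subquotient of $\mathcal N$. Consider a composition factor of $\mathcal N$ with respect to $t$ and $\nabla$ together, and a simple $\mathbb F\langle t\rangle$-submodule $\mathcal N_0$ of it. The modules $\mathcal N_{i+1}=\mathcal N_i+\nabla\mathcal N_i$ exhaust this factor. Moreover $\nabla$ induces $\mathbb F\langle t\rangle$-linear surjections $\mathcal N_i/\mathcal N_{i-1}\to\mathcal N_{i+1}/\mathcal N_i$, where $\mathcal N_{-1}=0$. So all non-zero quotients are isomorphic to $\mathcal N_0$. A positive multiple of $\kappa(\mathcal N_0)$ therefore vanishes, and so does $\kappa(\mathcal N_0)$. The claim follows by the Jordan–Hölder theorem.

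Now write $\bar L=\bar H_1\bar H_2$ in $\mathbb C(\xi)[t]$, with $\bar H_2=(t-c/\xi)^\nu$, $\nu\ge1$, and $\bar H_1$ prime to $\bar H_2$. The ring $\mathbb C(\xi)[[\eta]]\langle t\rangle$ is commutative modulo $\eta$, so Hensel's construction applies (cf. Kedlaya (2010), chapter 2). Explicitly, an error $\eta^i\Gamma$ is removed modulo $\eta^{i+1}$ by adding $\eta^i\Gamma_1$ and $\eta^i\Gamma_2$ to the factors, where
$$\bar H_1\Gamma_2+\Gamma_1\bar H_2=\bar\Gamma,\qquad\deg\Gamma_1\le N-\nu,\quad\deg\Gamma_2<\nu.$$
This yields $L=H_1H_2$ with $H_2=t^\nu+a\,t^{\nu-1}+\cdots$ and $a\to-\nu c/\xi$.

The module $\mathbb F\langle t\rangle/\mathbb F\langle t\rangle H_2$ is a quotient of $\mathbb F\langle t\rangle/\mathbb F\langle t\rangle L$, which is a submodule of $\mathcal N$. Its companion matrix has trace $-a$. Hence $\delta a\in\partial_x\mathbb F=\partial_\xi\mathbb F$. The coefficient of $\eta^0$ now shows that $-\nu/\xi$ is the derivative of a rational function of $\xi$, which is false. ∎

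**Lemma 3.** *In theorem 1, let $W$ come from an integral representation. Suppose that $\tau_j=s_j$ and $s_j\rho_j=g(s)$ for all $j$ in an index set $\mathcal I$, with one non-constant function $g$. Then $d\ge\#\mathcal I-1$.*

*Proof.* Suppose $d\le\#\mathcal I-2$, and take a leaf $S$ through a point with $c=g(s)\notin k_0$. Since $\dim S\ge p-\#\mathcal I+2$, two coordinates $s_i,s_j$ with $i,j\in\mathcal I$ are algebraically independent on $S$. By (8), $g|_S$ is algebraic over both $\mathbb C(s_i)$ and $\mathbb C(s_j)$. It is therefore the constant $c$. Then $\bar L_j(c/s_j,s_j)\equiv0$, contrary to lemma 2. ∎

## 4. The lower bounds

Fix $n\ge1$, shapes $\alpha_1,\dots,\alpha_n>0$ and ranks $1\le r_k\le p$. We consider two families of parameters:

- **(G)** The free parameters are the entries of all $C_k$ and the upper triangular entries of all $A_k$.
- **(Q)** $A_k=\lambda_k^{-1}A$. The free parameters are the $\lambda_k$, the entries of all $C_k$ and the upper triangular entries of $A$.

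Family (Q) with $\alpha_k=\frac12$ and $r_k=1$ is the diagonal of the generalized quadratic form in Royen (2007a). The parameters are called *generic* if the free ones are algebraically independent over $\mathbb Q(\alpha_1,\dots,\alpha_n)$. This excludes only a set of Lebesgue measure zero.

**Theorem 2.** *For generic parameters in (G) or (Q) the following statements hold.*

*(a) If $r_1+\dots+r_n\ge2$, then $d_I=p-1$.*

*(b) Every separated representation of order $N<2n$ has dimension at least $p$.*

*(c) If $n\ge p-1$, then $d_S=d_I=p-1$.*

*Proof.* In (2), the integral of $K(y)G_\alpha(x_p,y_p)$ over $\varphi_p$ is a D-finite function of $(x_p,y_1,\dots,y_{p-1})$. Taking it as the last factor gives $d_I\le p-1$.

For the lower bounds we apply theorem 1 with $s=t$ and three choices of $\theta^*$, each lying in both families. Columns of the $C_k$ which are not mentioned are zero. Let $E$ be the matrix with ones next to the diagonal and zeros elsewhere. For $i\le j$ the Neumann series gives
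$$\big((T-\varepsilon E)^{-1}\big)_{ij}=\frac{\varepsilon^{j-i}}{t_it_{i+1}\cdots t_j}\,(1+O(\varepsilon)).\tag{11}$$

(a) Take $A_k=-\varepsilon E$ for all $k$ and $h_j=\varepsilon$. Among all columns of the $C_k$, let two be
$$\tfrac12\varepsilon^{-p/2}(e_1+e_p)\qquad\text{and}\qquad\tfrac12\sqrt{-1}\,\varepsilon^{-p/2}(e_1-e_p).$$
Then $\sum C_kC_k'=\frac12\varepsilon^{-p}(e_1e_p'+e_pe_1')$. With $R=(T-\varepsilon E)^{-1}$, formula (4) gives $\psi_j=\varepsilon^{-p}R_{1j}R_{jp}+O(1)$. By (11),
$$t_j\rho_j=\frac1{t_1\cdots t_p},\qquad j=1,\dots,p.$$
Lemma 3 yields $d\ge p-1$.

(b) Take $A_k=kI$ and $h_j=\varepsilon$, and let the first column of every $C_k$ be $\varepsilon^{-1/2}(1,\dots,1)'$. Then
$$\rho_j=\sum_{k=1}^n(k+t_j)^{-2}.$$
If $d<p$, some $t_j$ is not constant on a leaf. Hence $\bar L_j$ vanishes on the irreducible curve $\xi_j=\rho_j(t_j)$, whose equation has degree $2n$ in $t_j$. But $\bar L_j$ has degree at most $N$ in $t_j$. Therefore $N\ge2n$.

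(c) Take $A_k=k(I-\varepsilon E)$ and $h_j=\varepsilon^{2(p+1-j)}$. For $k\le p-1$ let the first column of $C_k$ be $\varepsilon^{k-p-1}e_k$. By (11), the contribution of this column to $h_j\psi_j$ has order $\varepsilon^{2(k-j)+2|k-j|}$. Thus
$$\rho_j=\sum_{k=1}^{\min(j,\,p-1)}k^{2(j-k)}\prod_{i=k}^{j}(k+t_i)^{-2}.\tag{12}$$
Suppose $d\le p-2$. Take a leaf through a point at which no $k+t_i$ vanishes; it has dimension at least two. Let $j$ be the first index such that $t_1,\dots,t_j$ have transcendence degree two on the leaf. Then $t_j$ is transcendental over the field $\mathbb E=\mathbb C(t_1,\dots,t_{j-1})$ of functions on the leaf, and $\mathbb E\ne\mathbb C$.

By (8), $\rho_j\in\mathbb E(t_j)$ is algebraic over $\mathbb C(t_j)$. Since $\mathbb C(t_j)$ is algebraically closed in $\mathbb E(t_j)$, it follows that $\rho_j\in\mathbb C(t_j)$. Now (12) is the partial fraction expansion of $\rho_j$ in $t_j$, so its coefficients are constant. This means that $\prod_{i=k}^{j-1}(k+t_i)$ is constant for every $k<j$. Taking $k=j-1,\dots,1$ in turn shows that $t_{j-1},\dots,t_1$ are constant, which contradicts $\mathbb E\ne\mathbb C$. ∎

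*Remarks.* With $n=1$, part (a) shows that the dimension in theorem 3 of Royen (2007a) is optimal for every shape and every rank $r_1\ge2$. For $n\ge2$, formula (2) has order $3<2n$, so by (b) it is optimal among formulas with equally simple factors. The extra integration needed for a convolution can be removed only by admitting factors of order at least $2n$.

Lemma 2 fails for Mellin kernels $x^u$. For this reason the proof of (a) does not give $d_S=p-1$ when $n<p-1$, and that equality remains open.

## 5. Single distributions with non-centrality rank at most one

Now let $n=1$ and omit the index $k$. Put
$$m(p)=\min\Big\{m\ge0:\binom{p-m+1}2\le p\Big\}=\Big\lceil p-\tfrac12\big(\sqrt{8p+1}-1\big)\Big\rceil.$$
This is the bound of Ledermann (1937) for the number of factors of a covariance matrix.

**Theorem 3.** *(a) For $r_1\ge1$ and generic parameters, $d_S\ge m(p)$. If $\alpha=\frac12$ and $r_1=1$, there is a non-empty open set of covariance matrices on which $d_S=d_I=m(p)$ for generic parameters.*

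*(b) Let $\Delta=0$ and $p\ge3$. If $\alpha$ and the upper triangular entries of $A$ are algebraically independent over $\mathbb Q$, then*
$$\max\{p-3,\,m(p)\}\le d_I\le p-2.$$
*In particular, $d_I=p-2$ for $p=3,4,5$.*

The proof needs one more lemma. Its dimension count is the one used in factor analysis (Ledermann (1937), Shapiro (1982)).

**Lemma 4.** *In theorem 1 let $s=t$, and suppose that the Jacobian $H=\partial\rho/\partial t$ is symmetric. If its upper triangular entries at some point are algebraically independent over $\mathbb Q$, then $d\ge m(p)$.*

*Proof.* Suppose that $q=p-d>0$ satisfies $\binom{q+1}2>p$. Call a symmetric $p\times p$ matrix exceptional if some principal submatrix has nullity at least $q$ after a change of its diagonal. The condition of nullity at least $q$ has codimension $\binom{q+1}2$, and at most $p$ entries are changed. So the exceptional matrices lie in a hypersurface defined over $\mathbb Q$. Hence $H(t)$ is not exceptional on a dense open set.

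Take a general point of a leaf meeting this set. Let $\mathcal I$ consist of the indices $j$ for which $t_j$ is not constant on the leaf. By (8), $d\rho_j=D_j\,dt_j$ on the tangent space for $j\in\mathcal I$, with certain numbers $D_j$. The tangent space has dimension at least $q$, is contained in $\mathbb C^{\mathcal I}$, and is annihilated by $H_{\mathcal I\mathcal I}-\operatorname{diag}(D_j)$. So $H(t)$ is exceptional, a contradiction. ∎

*Proof of theorem 3.* Let $\Sigma^*$ be a fixed symmetric complex matrix whose upper triangular entries are algebraically independent over $\mathbb Q$.

(a) Take $A=(\Sigma^*)^{-1}$ and $h_j=\varepsilon$. Let the first column of $C$ be $\varepsilon^{-1/2}A(1,\dots,1)'$ and the other columns zero. Then $\rho_j=v_j^2$ with $v=(A+T)^{-1}A(1,\dots,1)'$. The Jacobian is $H=(-2v_iR_{ij}v_j)$, so $H(0)=-2\Sigma^*$. Lemma 4 gives the lower bound.

If $\alpha=\frac12$ and $r_1=1$, then $F(x)=P(|X_j|\le\sqrt{2x_j}\text{ for all }j)$ for a normal vector $X$ with covariance matrix $\Sigma$. Suppose $\Sigma=D+VV'$ with a positive diagonal $D$ and a real $p\times m$ matrix $V$. Conditioning on the $m$ common factors gives (3), with differences of error functions as the $\phi_j$. These matrices $\Sigma$ form a semialgebraic set of dimension
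$$\min\Big\{p(m+1)-\binom m2,\ \binom{p+1}2\Big\}$$
(Drton, Sturmfels and Sullivant (2007), theorem 2). For $m=m(p)$ this set has full dimension, and hence interior points.

(b) Here $\alpha$ is one of the free parameters. First take $A=(\Sigma^*)^{-1}$, $\alpha=\varepsilon^{-1}$ and $h_j=\varepsilon$. Then $\rho_j=R_{jj}$ and $H(0)=-\big((\Sigma^*_{ij})^2\big)$. Lemma 4 gives $d_I\ge m(p)$.

For the bound $p-3$ we may assume $p\ge4$. Take
$$\gamma=\varepsilon^{p-1},\qquad A=-\varepsilon E+\gamma(e_1e_p'+e_pe_1'),\qquad h_j=\alpha^{-1}=\varepsilon^{2p}.$$
Let $\Pi^\circ$ and $R^\circ$ be the determinant and the inverse of the block of $A+T$ with indices $2,\dots,p-1$. Then $\Pi^\circ\to\Pi=t_2\cdots t_{p-1}$ and $R^\circ_{2,p-1}=\varepsilon^{p-3}/\Pi^\circ$. Put $s_j=t_j$ for $1<j<p$, and define $s_1$ and $s_p$ by
$$\gamma^2s_1=t_1-\varepsilon^2R^\circ_{22},\qquad\gamma^2s_p=t_p-\varepsilon^2R^\circ_{p-1,p-1}.$$
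The Schur complement gives
$$|A+T|=\gamma^2\,\Pi^\circ\big(\gamma^2s_1s_p-w^2\big),\qquad w=1-1/\Pi^\circ.$$
We have $\tau_1=\tau_p=0$, $h_j/t_j\to0$ and $h_j\,\partial s_i/\partial t_j=O(\varepsilon^2)$. So $\rho_j$ is the limit of $\partial\log|A+T|/\partial t_j$. With $\bar w=1-1/\Pi$ this gives
$$\rho_1=-\frac{s_p}{\bar w^2},\qquad\rho_p=-\frac{s_1}{\bar w^2},\qquad s_j\rho_j=\frac{\Pi+1}{\Pi-1}\quad(1<j<p).$$
Thus (6) holds, and lemma 3 with $\mathcal I=\{2,\dots,p-1\}$ yields $d_I\ge p-3$.

The upper bound combines (2) with the one-factorial representation of trivariate distributions in Royen (1995), (2016). Split $B=A-I$ and $Y$ into blocks of sizes $3$ and $p-3$. Then
$$|I+BY^{-1}|=|I+B_{22}Y_2^{-1}|\,|I+B^*Y_1^{-1}|,\qquad B^*=B_{11}-B_{12}(Y_2+B_{22})^{-1}B_{21}.$$
The off-diagonal entries of $B_{11}$ are non-zero. So for all large $|y_4|,\dots,|y_p|$ the off-diagonal entries $b_{ij}$ of $B^*$ stay away from zero. Hence
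$$B^*=\operatorname{diag}(\beta_1,\beta_2,\beta_3)+aa',\qquad a_1^2=b_{12}b_{13}/b_{23},$$
and similarly for $a_2^2$ and $a_3^2$. The $\beta_j$ and $a_j^2$ are bounded rational functions of $y_4,\dots,y_p$ in this region. For large $r$ we have $\sum_{j\le3}|a_j^2/(y_j+\beta_j)|\le\frac12$, and therefore
$$|I+B^*Y_1^{-1}|^{-\alpha}=\int_0^\infty g_\alpha(u)\prod_{j=1}^3\Big(1+\frac{\beta_j}{y_j}\Big)^{-\alpha}\exp\Big(-\frac{ua_j^2}{y_j+\beta_j}\Big)\,du.$$
Insert this in (2); all integrals converge absolutely. By lemma 3 of Royen (2007a), integration over $\varphi_j$ for $j=1,2,3$ produces the D-finite factors
$$\int_0^{x_j}g_\alpha(\zeta)\,e^{-\beta_j\zeta}\,{}_0F_1(\alpha;-ua_j^2\zeta)\,d\zeta.$$
Only the $p-2$ variables $u,\varphi_4,\dots,\varphi_p$ remain. Finally, $m(p)=p-2$ for $p=3,4,5$. ∎

*Remarks.* Since $m(p)<p-1$ for $p\ge3$, part (a) shows that the rank condition in theorem 2(a) cannot be omitted. For $p\ge6$, part (b) does not decide between $p-3$ and $p-2$. It also makes no assertion about algebraic values of $\alpha$, but it does apply to any formula that is valid for all shapes.
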